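# A short proof of uniformity for an MCMC algorithm on graphs with fixed degrees and mutual dyads

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Markov chain of Tao (2016) on simple directed graphs with given in-degrees, out-degrees and number of mutual dyads. We give a short proof of his theorem that, for any feasible values of these constraints, the chain has symmetric transition probabilities and converges to the uniform distribution. The original proof uses a second algorithm to convert the random choices of a forward move into those of a backward move, and then calculates the probability of each. We need neither step. When the choices are described by the sides of the cycles being inverted, the description is the same before and after the move.

**Keywords:** *MCMC, adjacency matrix, alternating cycle, detailed balance, mutual dyad*

## 1 Introduction

A common way to judge whether a network is unusual is to compare it with random networks that share its basic statistics. For a social network, natural statistics to fix are the in-degree and out-degree of every node and the number of mutual dyads, i.e. pairs of nodes linked in both directions. The comparison requires all graphs with these statistics to be equally likely.

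We represent a graph on $N$ nodes by its binary adjacency matrix $A$, whose diagonal is zero, and write $M(A)$ for its number of mutual dyads. Following Tao (2016), uniform sampling with fixed row and column sums (marginals) is called Problem URC0. If $M$ is fixed as well, it is called Problem URCM0.

Tao solved Problem URCM0 with a Markov chain Monte Carlo (MCMC) algorithm. It gives the cells of $A$ random pointers, follows them into cycles, and inverts one cycle after another until $M$ regains its value. The hard part of the analysis is to show that a move and its reverse are equally likely. Inverting a cycle invalidates the pointers on it, and also every pointer leading into it, so the move cannot simply be played backwards.

Our proof rests on one observation. Each side of such a cycle joins a 0 to a 1, and inversion only exchanges the two. If we record which side a pointer reaches, instead of which cell, then inversion leaves the record unchanged.

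Section 2 recalls the one fact we need about Markov chains. Section 3 states the algorithm and reviews earlier proofs. Section 4 gives the new proof, and Section 5 concludes.

## 2 Markov chain Monte Carlo algorithms

Let $p(B|A)$ be the probability that a Markov chain on a finite set $\Omega$ moves from $A$ to $B$ in one iteration. The chain is *irreducible* if any two states are joined, in either direction, by a sequence of moves of positive probability. We use the textbook convergence theorem (Levin & Peres, 2017, Theorem 4.9) in the following form.

**Theorem 1**
Suppose that a chain on a finite set $\Omega$ is irreducible, and that $p(A|A)>0$ and $p(B|A)=p(A|B)$ for all $A,B\in\Omega$. Then from any initial state, its distribution converges to the uniform distribution on $\Omega$.

The second hypothesis gives aperiodicity. The third is detailed balance for the uniform distribution.

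## 3 Previous algorithms and proofs

### 3.1 Problem URC0

Rao *et al.* (1996) sampled matrices with fixed marginals by inverting cycles of four or six cells. Scott & Gandy (2018) use alternating walks of any length, and obtain detailed balance by showing that a move is selected with equal probability from either end. The Snake algorithm of Nie *et al.* (2026) follows an alternating path until a loop closes and then inverts that loop. Its symmetry is proved by a probability-preserving bijection between forward and backward paths. None of these chains fixes $M$.

### 3.2 Problem URCM0

McDonald *et al.* (2007) considered local moves that preserve $M$. Tao (2016) showed that these moves need not give an irreducible chain, and introduced the algorithm below. Pelican & Graham (2020) give a related sampler, in which the extra constraints are the numbers of links between groups of nodes.

Let $\Omega$ be the set of $N\times N$ binary matrices with zero diagonal, the given marginals and the given value of $M$. We assume only that $\Omega$ is non-empty. From now on, "a 0" means an *off-diagonal* cell containing zero. To *invert* a set of cells is to change its 0s to 1s and its 1s to 0s. One iteration from $A\in\Omega$ is as follows.

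1. **Pointers.** Independently, each 0 points to a uniformly random 1 in its row, and each 1 points to a uniformly random 0 in its column. A cell with nothing to choose from points to the diagonal cell of that row or column. Diagonal cells have no pointer. The pointers stay fixed during the iteration.
2. **Seeds.** Independently of the pointers, list all $N^2$ cells in a uniformly random order $s_1,s_2,\ldots$
3. **Inversions.** Make a working copy of $A$. For $k=1,2,\ldots$, follow the pointers from $s_k$.
   - If they lead to a diagonal cell, or into a cycle already inverted, return $A$.
   - Otherwise they lead into a new cycle. Invert it in the copy. If the copy now has $M(A)$ mutual dyads, return the copy.

The iteration ends, since some seed is a diagonal cell.

Tao's proof of detailed balance, the only earlier one we know for this chain, has four stages. An auxiliary algorithm reorders the seeds, reverses the pointers on the inverted cycles, and redirects all pointers entering them. His Lemma 2 shows that the result leads back to $A$. His Lemma 3 evaluates the probabilities of both sets of choices as products over rows and columns. His Theorem 2 then sums over all choices, using the construction as a one-to-one correspondence. We use none of these results.

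## 4 Proposed proof

### 4.1 Preliminaries

**Definition 1**
An *alternating cycle* of $A$ is an undirected cycle on distinct off-diagonal cells, in which every edge joins a 0 to a 1, and the edges lie alternately within a row and within a column. Its edges are called *sides*. Cycles are *disjoint* if they share no cell.

A cycle may visit a row or column more than once, but each of its cells lies on exactly one horizontal side and one vertical side. Inverting the cycle exchanges the entries at the two ends of each side. Hence the marginals are preserved, and the cycle is still alternating, with the same sides.

A cycle of pointers becomes an alternating cycle when its direction is forgotten, so the algorithm stays in $\Omega$. Different pointer cycles are disjoint, since a cell has at most one pointer.

**Lemma 1**
If $A,B\in\Omega$, then $B$ is obtained from $A$ by inverting disjoint alternating cycles.

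*Proof*
Consider the cells where $A$ and $B$ differ. Since the marginals agree, these cells include equally many 0s and 1s of $A$ in each row and in each column. Pair the 0s with the 1s in every row, and again in every column. Each of these cells now has one horizontal and one vertical partner, so the pairs are the sides of disjoint alternating cycles. □

### 4.2 Probability of selecting given cycles

Let $C_1,\ldots,C_c$ be disjoint alternating cycles of $A$. Carry out Steps 1 and 2, and let $w_A(C_1,\ldots,C_c)$ be the probability that, for every $k\leqslant c$, the cycle $C_k$ is a pointer cycle and $s_k$ leads into it. This definition does not involve Step 3 or $M$.

**Lemma 2**
If inverting $C_1,\ldots,C_c$ changes $A$ into $B$, then

$$w_A(C_1,\ldots,C_c)=w_B(C_c,\ldots,C_1)>0.$$

*Proof*
By a side we mean a side of one of the $C_k$. Call a cell *free* if it lies on none of the $C_k$. Within any row or column, the sides lying along it partition the non-free cells into pairs, each with exactly one 0 and one 1. A non-free 0 there can therefore be specified by naming its side, and so can a non-free 1. With these names, Step 1 consists of the following independent uniform picks.

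- In each row, every free 0 and every side picks from the free 1s and the sides of that row.
- In each column, every free 1 and every side picks from the free 0s and the sides of that column.

As before, the diagonal cell is picked if there is nothing to pick from.

A side picks itself exactly when a pointer joins its two ends. So the event defining $w_A(C_1,\ldots,C_c)$ is that

- every side picks itself, and
- for each $k\leqslant c$, either $s_k$ lies on $C_k$, or $s_k$ is free and the successive picks from it pass through free cells to a side of $C_k$.

The matrices $A$ and $B$ have the same sides, the same free 0s and the same free 1s. Thus the picks and the event have the same description for both, and $w_A(C_1,\ldots,C_c)=w_B(C_1,\ldots,C_c)$. The list may be reversed because the seeds are independent of the pointers and $(s_c,\ldots,s_1)$ has the same distribution as $(s_1,\ldots,s_c)$.

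Finally, there is a positive probability that every side picks itself and every $s_k$ lies on $C_k$. □

**Theorem 2** (Tao, 2016)
The algorithm of Section 3.2 satisfies $p(B|A)=p(A|B)$ for all $A,B\in\Omega$. The chain is irreducible and aperiodic, and from any initial matrix it converges to the uniform distribution on $\Omega$.

*Proof*
Let $A\neq B$ be in $\Omega$. Call a list $(C_1,\ldots,C_c)$ of disjoint alternating cycles of $A$ a *route* from $A$ to $B$ if inverting them in turn gives

$$A\to A_1\to\cdots\to A_{c-1}\to B,\qquad A_1,\ldots,A_{c-1}\notin\Omega .$$

Step 3 returns $B$ exactly when the first seeds lead, in order, into the cycles of a route from $A$ to $B$. That route is then the list of cycles inverted, so different routes give disjoint events. Hence

$$p(B|A)=\sum_{\text{routes from }A\text{ to }B} w_A(C_1,\ldots,C_c). \tag{1}$$

The routes from $B$ to $A$ are these same lists read backwards. By Lemma 2, $p(B|A)=p(A|B)$.

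For irreducibility, pass from $A$ to $B$ by inverting the cycles of Lemma 1 one at a time. Cut the list of cycles whenever the current matrix lies in $\Omega$. Each piece is a route, so by (1) and Lemma 2 it gives a move of positive probability.

Lastly, $s_1$ is diagonal with probability $1/N$, so $p(A|A)\geqslant 1/N$ for every $A\in\Omega$. The chain is therefore aperiodic, and Theorem 1 applies. □

As an example of Lemma 2, take the second row of the two matrices in Figure 6 of Tao (2016). It contains one side $e$, joining columns 4 and 5. The diagonal cell is marked $*$.

| Column | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Row of $A$ | 1 | $*$ | 0 | 1 | 0 | 0 |
| Row of $B$ | 1 | $*$ | 0 | 0 | 1 | 0 |
| Common description | 1 | $*$ | 0 | $e$ | $e$ | 0 |

In both matrices, the cell $(2,3)$, the cell $(2,6)$ and the side $e$ each pick between the cell $(2,1)$ and the side $e$.

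**Remark 1**
The proof uses no property of $M$. Theorem 2 therefore holds when $M$ is replaced, in both the algorithm and the definition of $\Omega$, by any function of the matrix. This includes the triad and star constraints suggested by Tao (2016).

### 4.3 Discussion

The new ingredient is the proof of Lemma 2. It treats pointers on a cycle and pointers entering a cycle by the same rule. No backward pointers are constructed, so there is no need to check that they are legal, that they lead each seed to the right cycle, that the construction is invertible, or that it preserves probability. The lemma also explains Tao's redirection rule, which is what one obtains by translating the same picks into pointers for $A$ and for $B$.

The remaining ideas have precedents. Reversing the order of the cycles, cutting the list at returns to $\Omega$, and using a diagonal seed for aperiodicity are all from Tao (2016). Lemma 1 is classical, and the pairing argument for it is standard (see e.g. Kannan *et al.*, 1999). Comparing the sum (1) term by term with its reverse is in the spirit of the symmetric decompositions of Scott & Gandy (2018). Treating a side as one undirected object is analogous to the pairing of arrows at a vertex in the loop algorithm of Evertz *et al.* (1993).

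## 5 Conclusion

We have proved that Tao's algorithm, unmodified, satisfies detailed balance and converges to the uniform distribution for every feasible instance of Problem URCM0. The auxiliary algorithm and the probability calculation of the original proof are replaced by a single description of the random choices, which inversion does not change. Like the original proof, ours gives no useful bound on the number of iterations required.
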